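# EXACT RATES FOR THE SURVIVAL FUNCTION UNDER A LÉVY DRIVEN MARKOV HAZARD PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Lévy driven Markov prior of Nieto-Barajas and Walker (2004), centred on a constant hazard and with a gamma prior of shape at least one on its decay parameter. The data are right censored on a bounded interval, with Lipschitz censoring. Over Hölder balls of log-hazards of smoothness $\beta\ge1$, the worst-case posterior rate for the survival function is exactly $(\log n/n)^{(2b+2)/(4b+5)}$, where $b=\min(\beta,2)$ for the whole curve and $b=\min(\beta,3)$ at a fixed interior time. Thus the rate is polynomially slower than that of the Kaplan–Meier estimator at every smoothness. The root-$n$ rate for the whole curve, and the coverage of pointwise credible bands, also fail at fixed smooth hazards, including Lomax and Siler bathtub hazards. The excess error always overstates survival.

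*Key words and phrases:* Bayes nonparametrics, Bernstein–von Mises theorem, credible band, Lévy driven Markov process, lower bound, posterior contraction rate.

## 1. Introduction

In this paper we determine how accurately the prior of Nieto-Barajas and Walker (2004) recovers a survival function. Their hazard rate jumps upwards at random times and decays exponentially, at rate $a$, in between. The model was proposed as a continuous replacement for the neutral to the right priors of Doksum (1974), and their Theorem 6 gives weak consistency when $a$ has a prior of its own. De Blasi, Peccati and Prünster (2009) proved weak consistency for several kernel mixture hazards, and Del Sole, Lijoi and Prünster (2026) carried that theory to competing risks.

It is natural to hope that weak consistency can be improved to the rate $n^{-1/2}$, which the Kaplan–Meier estimator attains without smoothness assumptions. Kim and Lee (2004) obtained this rate, with a Bernstein–von Mises theorem, for a large class of neutral to the right priors, and designed other Lévy measures that give slower rates. Castillo and van der Pas (2021) proved a Bernstein–von Mises theorem for histogram and wavelet hazard priors with a deterministic resolution.

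Hierarchical priors are known to be delicate in this respect. Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) gave examples in which a prior on the dimension of a series or histogram biases a linear functional of a density. Reiss and Schmidt-Hieber (2020) showed that, in a support boundary model, a compound Poisson posterior can have too few jumps and hence a biased integral. These are the negative results closest to ours. We know of no earlier lower bound, or exact rate, for the survival function under a Lévy driven hazard prior.

We take the prior specification of Example 2 of Nieto-Barajas and Walker (2004), and censored data on $[0,1]$ as described in Section 2. Over a Hölder ball of log-hazards of smoothness $\beta\ge1$, we find the worst-case rate up to a constant factor. It is a power of $\log n/n$, with the following exponents.

| | $1\le\beta\le2$ | $2\le\beta\le3$ | $\beta\ge3$ |
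|---|---|---|---|
| Whole curve | $(2\beta+2)/(4\beta+5)$ | $6/13$ | $6/13$ |
| Fixed time in $(0,1)$ | $(2\beta+2)/(4\beta+5)$ | $(2\beta+2)/(4\beta+5)$ | $8/17$ |

The hazards attaining these rates depend on $n$, but the effect is also present for fixed hazards. Every exponent above $4/9$, the value at $\beta=1$, fails at some fixed continuously differentiable hazard. Moreover, if a $C^2$ log-hazard initially decreases and has positive second derivative, the error in the curve is at least of order $(\log n/n)^{1/2}$.

The cause is that $a$ has two roles. It limits how fast the hazard can fall, and it sets the slope of the saw teeth with which a smooth hazard is approximated. Lowering $a$ improves the fit on most of the interval, and the posterior pays for this by missing the steepest part of the true decline.

Section 2 describes the model and Section 3 establishes posterior concentration. Section 4 contains the upper bounds. Section 5 measures the downward pressure on $a$, and Section 6 turns it into lower bounds and examples. Section 7 is a discussion.

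We first fix some notation. Write $\mathrm{Ga}(p,q)$ for the gamma law with mean $p/q$, and put
$$r_n=(\log n/n)^{1/2},\qquad \epsilon_n=r_n^{2/3},\qquad R_n=n\epsilon_n^2=\frac{\log n}{\epsilon_n},\qquad B_n(\beta)=\Big(\frac{\log n}{n}\Big)^{\frac{2\beta+2}{4\beta+5}}.$$
The letters $c,C$ denote positive constants that may change from line to line and depend only on quantities held fixed. We write $f\asymp g$ for $cg\le f\le Cg$. Throughout, $n$ is sufficiently large.

## 2. Background and Model

Fix $p,q>0$, and let $a$ have a gamma density $\pi$ with shape at least one. Given $a$, let $L$ have a $\mathrm{Ga}(p,q)$ jump at zero and, independently, $\mathrm{Ga}(1,q)$ jumps at the times of a Poisson process of rate $ap$. The hazard, cumulative hazard and survival function are
$$x(t)=\int_{[0,t]}e^{-a(t-s)}\,dL(s),\qquad Z(t)=\int_0^tx(s)\,ds,\qquad S=e^{-Z}.\tag{1}$$
This is the constant hazard specification in Section 4 of Nieto-Barajas and Walker (2004). Their Example 2 uses $\pi=\mathrm{Ga}(1,2)$.

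We observe $n$ independent lifetimes with hazard $x_0$, subject to independent and identically distributed right censoring at or before time 1. The probability $H(t)$ that a censoring time is at least $t$ is assumed to be Lipschitz on $[0,1]$, with $H(1)>0$. Let $N(t)$ count the observed failures up to $t$, and let $Y(t)$ be the number at risk. The log-likelihood is
$$\ell(x)=\int_0^1\log x\,dN-\int_0^1xY\,dt.$$
Write $\Pi$ for the prior, $\Pi_n$ and $E_n$ for posterior probability and expectation, and $P_0$ for the true law. Put
$$u=\log x,\quad u_0=\log x_0,\quad D=Z-Z_0,\quad y=S_0H,\quad M(t)=N(t)-\int_0^tx_0Y\,ds.$$

For $\beta\ge1$, let $\mathcal H(\beta,A)$ consist of the hazards for which $u_0$ and its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $A$, and $u_0^{(k)}$ is $(\beta-k)$-Hölder with constant $A$. These classes decrease with $\beta$. For $x_0\in\mathcal H(1,A)$ the function $e^{At}x_0(t)$ is nondecreasing, so $x_0$ has the mixture form assumed in Theorem 6 of Nieto-Barajas and Walker (2004).

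Call the jump times $0<s_1<\dots<s_K<1$ *knots*, and put $s_0=0$ and $s_{K+1}=1$. The intervals $I_j=[s_j,s_{j+1})$ are *cells*, with lengths $h_j$. We have
$$u(t)=u(0)-at+\sum_{j=1}^K\Delta_jI(s_j\le t),$$
and we call $\Delta_j>0$ the *size* of the $j$th knot.

Let $\mu$ be the sum over $K$ of Lebesgue measure in the coordinates $a,u(0),(s_j),(\Delta_j)$. The map from $u(0),(\Delta_j)$ to the jumps of $L$ is triangular, with Jacobian $x(0)\prod_jx(s_j)$. Also $L(1)=x(1)+aZ(1)$. The posterior therefore has $\mu$-density proportional to
$$W(a,x)=\pi(a)\,x(0)^p\exp\{\ell(x)-ap-qx(1)-aqZ(1)\}\prod_{j=1}^Kapq\,x(s_j).\tag{2}$$
Omitting $\ell$ gives the prior density, up to a constant.

Inserting a knot of size $\Delta$ at $s$ multiplies $W(a,x)$ by
$$apq\,x(s)\exp\{\nu\Delta-\Xi(e^\Delta-1)\},\tag{3}$$
where
$$\nu=1+N[s,1]+\#\{j\le K:s_j>s\},\qquad \Xi=\int_s^1x(Y+aq)\,dt+qx(1).$$
We also use Mecke's formula in the following elementary form. Summing over the knots of a path and integrating against $\mu$ is the same as integrating the path without that knot against $\mu$, and the knot against $ds\,d\Delta$.

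We say that a statement holds *with posterior error* $n^{-m}$ if, with $P_0$-probability tending to one uniformly over the hazards under consideration, its failure has posterior probability at most $Cn^{-m}$. Unless stated otherwise, these hazards are all of $\mathcal H(1,A)$.

By the Dvoretzky–Kiefer–Wolfowitz and Doob inequalities, we may assume throughout that
$$\|Y-ny\|_\infty+\|M\|_\infty\le nr_n.\tag{4}$$
In particular, $Y\asymp n$ on $[0,1]$.

## 3. Posterior Concentration

Our first result follows the usual route to contraction rates. Compare Salomond (2014) for monotone densities and Donnet, Rivoirard, Rousseau and Scricciolo (2017) for counting processes. Let $V=a+K+L(1)$.

**Lemma 1.** *With posterior error $n^{-10}$, the pair $(a,x)$ lies in the set $\mathcal G$ on which*

(i) *$K\le C/\epsilon_n$, $a\le C$, $L(1)\le CR_n$ and $\inf x\ge n^{-C}$;*

(ii) *$\|\sqrt x-\sqrt{x_0}\|_2+\|x-x_0\|_1\le C\epsilon_n$;*

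(iii) *$x\asymp1$ on $[n^{-1/2},1-n^{-1/2}]$ and on every cell of length at least $n^{-1/2}$.*

*Moreover, $E_nV^2\le2n^2$ with $P_0$-probability tending uniformly to one.*

**Proof.** We use two facts from Ghosal, Ghosh and van der Vaart (2000, Lemma 8.1 and Section 7). First, suppose that on a set $\mathcal B$ the log-likelihood ratio of one observation has $P_0$-mean at least $-\varepsilon^2$ and second moment at most $\varepsilon^2$. Then $\int e^{\ell(x)-\ell(x_0)}d\Pi\ge\Pi(\mathcal B)e^{-2n\varepsilon^2}$ with probability at least $1-1/(n\varepsilon^2)$. Second, $P_0$ can be tested against a Hellinger ball of radius $\varepsilon$, centred at least $2\varepsilon$ away, with both errors at most $e^{-cn\varepsilon^2}$.

Let $k=\lceil1/\epsilon_n\rceil$. Consider the paths with $a\in[A+1,A+2]$ and $|u(0)-u_0(0)|\le1/k$ that have exactly one knot in each interval $((i-1)/k,i/k)$, with size within $k^{-2}$ of
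$$u_0(i/k)-u_0((i-1)/k)+a/k.$$
They satisfy $\|u-u_0\|_\infty\le C\epsilon_n$, so the first fact applies with $\varepsilon=C\epsilon_n$. By (2), their prior mass is at least $c^kk^{-3k-1}$. Hence, with probability tending to one,
$$\int e^{\ell(x)-\ell(x_0)}\,d\Pi\ge e^{-CR_n}.\tag{5}$$
By Markov's inequality, we may therefore discard any set of prior mass at most $e^{-C'R_n}$, with $C'$ large. Conditioning on $a$ shows that $V$ has an exponential moment under the prior. So we may assume $V\le CR_n$. The same argument, applied to $V^2I(V>n)$, gives the moment bound.

Now let $1/\epsilon_n\le k\le CR_n$. The total variation distance between the laws of one observation under $x$ and $\tilde x$ is at most $\|x-\tilde x\|_1$. Discretising $a$ and the times and heights of the jumps of $L$ thus covers $\{V\le n,K\le k\}$ by $n^{Ck}$ Hellinger balls of radius $1/n$. By the second fact and (5), we may discard the part of this set at Hellinger distance more than $C(k\log n/n)^{1/2}$ from $P_0$.

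An uncensored observation has subdensity $xSH$, and $\|S-S_0\|_\infty$ is bounded by a multiple of the Hellinger distance. On the remaining part, therefore, $\|\sqrt x-\sqrt{x_0}\|_2\le C(k\log n/n)^{1/2}$.

If $a>A$, then $u-u_0$ decreases at rate at least $a-A$ on every cell. So $|u-u_0|\ge(a-A)/\{4(K+1)\}$ on a set of measure at least $1/2$. It follows that
$$a\le A+Ck(k\log n/n)^{1/2}.\tag{6}$$

Apply this first with $k=CR_n$, to obtain $a\le C(\log n)^{3/2}$. For such $a$ and integers $k\ge1/\epsilon_n$, we have $\Pi(K\ge k\mid a)\le(eap/k)^k\le n^{-k/4}$. We may thus assume $K\le C/\epsilon_n$. A second application, with $k=C/\epsilon_n$, gives $a\le C$ and (ii).

By (ii), every interval of length $n^{-1/2}$ contains a point where $|u-u_0|\le1$. Since $u(t)+at$ is nondecreasing, and constant on cells, (iii) follows.

Finally, given $a$ and the later jumps of $L$, the posterior density of $x(0)$ is the $\mathrm{Ga}(p,q+n)$ density times a nondecreasing function. Hence $\Pi_n\{x(0)<n^{-C}\}\le n^{-10}$ for large $C$. As $x\ge x(0)e^{-a}$, the proof is complete. ∎

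We next compare the posterior with a shifted copy of itself, an idea used by Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015). Here a smooth shift of $u$ generally leaves the model. We replace it by a random saw tooth with the correct mean, and raise $a$ at the same time.

**Lemma 2.** *Consider at most $n^2$ nonrandom triples $(\psi,w,\Lambda)$ with $n^{-1/4}\le w\le1$ and $1\le\Lambda\le1/w$. Suppose that each $\psi$ is absolutely continuous on $[0,1]$, vanishes outside an interval of length $w$, and satisfies $|\psi|\le1$ and $-\Lambda\le\psi'\le n$. With posterior error $n^{-10}$, all the triples satisfy*
$$\min\Big\{\int\psi y\,dD,\ \int\psi\,dD\Big\}\ge-Cr_n(w\Lambda^2)^{1/4}.$$

**Proof.** Put
$$k=\lceil\Lambda w^{-1/2}\rceil,\qquad\eta=r_n(k/w)^{1/2},\qquad\delta=3\eta\Lambda,$$
so that $r_n\le\eta\le Cr_nn^{5/16}=o(1)$. The function $\Psi(t)=\eta\psi(t)+\delta t$ is increasing, with total increase between $\eta\Lambda$ and $5\eta\Lambda$. Split $[0,1]$ into $k$ intervals of equal $d\Psi$-mass $\sigma$. Then $1/n\le\sigma\le5\eta w^{1/2}$.

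Independently for $i\le k$, draw $s_i^*$ from $d\Psi/\sigma$ on the $i$th interval, and draw $\Delta_i^*$ uniformly between $\sigma(1-1/k)$ and $\sigma(1+1/k)$. These variables have joint density at most $n^{Ck}$. The function
$$v(t)=\eta\psi(0)-\delta t+\sum_i\Delta_i^*I(s_i^*\le t)$$
satisfies $E_vv=\eta\psi$ and $|v-\eta\psi|\le2\sigma$, where $E_v$ averages over the draws. Moreover, $xe^v$ is a path with decay parameter $a+\delta$.

Let $(a,x)\in\mathcal G$, and write $T=\int\psi\,(dN-xY\,dt)$. Since $\int v^2x\le C\eta^2w$ and $n\eta^2w=k\log n$,
$$E_v\ell(xe^v)-\ell(x)\ge\eta T-Ck\log n.$$
We have $\pi(a+\delta)\ge e^{-C\delta}\pi(a)$, $|v|\le C\eta$, $a+\delta\ge r_n$ and $x\ge n^{-C}$. By (2), the log prior density falls by at most
$$C\eta\{1+K+L(1)\}+C\delta+Ck\log n\le Ck\log n,$$
because $\eta R_n\le k\log n$ and $\delta\le3k$. Jensen's inequality now gives
$$W(a,x)\le n^{Ck}e^{-\eta T}\,E_vW(a+\delta,xe^v).\tag{7}$$

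Integrate (7) over $\mathcal G\cap\{\eta T>C'k\log n\}$. The shifts of $a$ and $u(0)$ preserve Lebesgue measure. Each resulting path arises from at most $(2n)^k$ choices of the inserted knots. The set therefore has posterior probability at most $n^{(C-C')k}\le n^{-12}$, for $C'$ large. On the rest of $\mathcal G$,
$$T\le C'k\log n/\eta\le Cnr_n(w\Lambda^2)^{1/4}.$$

On the other hand,
$$T=\int\psi\,dM-n\int\psi y\,dD-\int\psi\,(Y-ny)\,dD.$$
By Bernstein's inequality, the first term is at most $Cnr_nw^{1/2}$ in absolute value, with probability at least $1-n^{-3}$. The last is at most $Cnr_n\epsilon_n\le Cnr_nw^{1/4}$ in absolute value, by (4). A union bound proves the assertion for $\int\psi y\,dD$. Since $y$ is Lipschitz and bounded below, we may replace $\psi$ by $c\psi/y$ to obtain the other assertion. ∎

Summing over dyadic scales, as in Castillo (2014), gives the following bounds.

**Lemma 3.** *With posterior error $n^{-10}$,*

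(i) *$|D(1)|\le Cr_n$, and $D(t)\le Cr_n(t+n^{-1/4})^{1/4}$ for all $t$;*

(ii) *$|I|^{-1}\int_I|D|\le Cr_n|I|^{-1/4}$ for all intervals $I\subset[0,1]$ with $|I|\ge n^{-1/4}$.*

**Proof.** Taking $\psi=\pm1$ in Lemma 2 bounds $D(1)$. For $t=i/n<1$, let $\psi$ equal $-1$ on $[0,t]$, rise linearly to zero at $t+1/n$, and vanish thereafter. With $\Lambda=1$, Lemma 2 gives the upper bound in (i) for the average of $D$ over $[t,t+1/n]$. Since $D'\ge-x_0\ge-C$, (i) follows.

Write $\bar D_I$ for the average of $D$ over $I$. Taking $\psi=\pm(1-t)$ gives $|\bar D_{[0,1]}|\le Cr_n$. If $I$ is dyadic with parent $I^*$, then $\bar D_I-\bar D_{I^*}=\int\psi\,dD$ for a function supported on $I^*$ with $|\psi|\le1$ and $|\psi'|\le1/|I^*|$. Lemma 2, applied to $\pm\psi$, bounds this difference by $Cr_n|I|^{-1/4}$.

Summing the geometric series gives $|\bar D_I|\le Cr_n|I|^{-1/4}$. By (i) we have $|D|\le Cr_n-D$, which proves (ii) for dyadic intervals. Any other interval is covered by two dyadic intervals of comparable length. ∎

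The next lemma is a posterior analogue of the contact property of isotonic estimators that underlies the lemma of Marshall (1970). Let $\Gamma(t)=\int_t^1y\,dD$.

**Lemma 4.** *With posterior error $n^{-1/2}$, every knot satisfies $D(s_j)\ge-Cr_n$.*

**Proof.** For each knot, let $\nu$ and $\Xi$ be the quantities in (3), computed for the path with that knot removed. If $\Xi\ge\nu+\sqrt n$, the exponential in (3) is at most $e^{-\Delta\sqrt n}$. By Mecke's formula, the posterior expected number of such knots is at most $n^{-1/2}pq\,E_n\{aZ(1)\}$. This is $O(n^{-1/2})$ by Lemma 1, since $aZ(1)\le C$ on $\mathcal G$ and $aZ(1)\le V$ everywhere.

Consider a knot with $\Xi<\nu+\sqrt n$, and suppose $K\le n$, so that $\nu\le2n$. Given all coordinates other than its size $\Delta$, formula (3) shows that $X=\Xi e^\Delta$ is a $\mathrm{Ga}(\nu,1)$ variable conditioned to exceed $\Xi$. The $\mathrm{Ga}(\nu,1)$ density $f$ satisfies
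$$f(t+z)\le e^{-z^2/(6n)}f(t),\qquad t\ge\nu,\quad 0\le z\le n.$$
So $X>\nu+\sqrt n+4nr_n$ has conditional probability at most $n^{-2}$.

With posterior error $n^{-1/2}$, all knots therefore satisfy
$$\int_{s_j}^1xY\,dt\le X\le N[s_j,1]+Cnr_n.$$
By (4) and Lemma 1(ii),
$$\Gamma(s_j)\le Cr_n.\tag{8}$$
Finally, $y(s)D(s)=y(1)D(1)-\int_s^1y'D\,dt-\Gamma(s)$, and Lemma 3 bounds $|D(1)|$ and $\|D\|_1$ by $Cr_n$. ∎

## 4. Upper Bounds

**Theorem 5.** *In the setting of Section 2, fix $\beta\ge1$, $A>0$ and $t_0\in(0,1)$. Uniformly over $x_0\in\mathcal H(\beta,A)$, with posterior error $n^{-1/2}$,*
$$\|S-S_0\|_\infty\le CB_n(\beta\wedge2),\qquad|S(t_0)-S_0(t_0)|\le CB_n(\beta\wedge3),\qquad\sup_t\{S_0(t)-S(t)\}\le Cr_n.$$

**Proof.** By Lemmas 3 and 4, $D\le Cr_n$ everywhere and $|D|\le Cr_n$ at the ends of every cell. This gives the last assertion. Since $|S-S_0|\le|D|$, it remains to prove $|D(t)|\le CB_n(\beta)$ for all $t$ when $\beta\le2$, and for $t=t_0$ when $\beta\le3$.

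Put $w=r_n^{4/(4\beta+5)}$. Then $w\ge n^{-1/4}$ and
$$w^{\beta+1}=r_nw^{-1/4}=B_n(\beta).$$
Let $[s,s+h]$ be a closed cell containing $t$. If $h<n^{-1/2}$, then $D(t)\ge D(s)-Ch\ge-Cr_n$, and we are done.

Otherwise $x(s)\asymp1$. Extend $D$ from the cell by
$$\tilde D(z)=D(s)+\int_s^z\{x(s)e^{-a(\tau-s)}-x_0(\tau)\}\,d\tau.$$
Because $x(\tau)e^{a\tau}$ is nondecreasing, $\tilde D\le D\le Cr_n$ on all of $[0,1]$. The Taylor polynomial $P$ of $\tilde D$ at $t$, of degree $\lceil\beta\rceil$, satisfies $|\tilde D(z)-P(z)|\le C|z-t|^{\beta+1}$.

If $h\ge w$, choose an interval $I$ of length $w$ in the cell that contains $t$. Equivalence of norms on polynomials and Lemma 3(ii) give
$$|D(t)|\le\frac Cw\int_I|P|\le C(r_nw^{-1/4}+w^{\beta+1}).$$

Suppose $h<w$, and rescale the cell to $[0,1]$. There is room for another interval of length $h$ on at least one side of the cell. After a reflection if necessary, $P\le CB_n(\beta)$ on $[0,2]$ and $P(0),P(1)\ge-CB_n(\beta)$.

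A polynomial that is nonpositive on $[0,2]$ and vanishes at 0 and 1 has at least three zeros, counted with multiplicity. If its degree is at most two, it vanishes identically. By compactness of the unit sphere in the space of quadratics, $\sup_{[0,1]}|P|\le CB_n(\beta)$ when $\beta\le2$.

If $t=t_0$, there is room on both sides, so the upper bound on $P$ holds on $[-1,2]$. Both zeros are then double, and the same argument applies to cubics. This covers $\beta\le3$. ∎

The polynomial loss in Theorem 5 is absent when $a$ is held at a sufficiently large value.

**Proposition 6.** *If $\pi$ is replaced by a point mass at some $a\ge A+1$, then $\|S-S_0\|_\infty\le Cr_n$ with posterior error $n^{-1/2}$, uniformly over $\mathcal H(1,A)$.*

**Proof.** The proofs of Lemma 1 and (8) apply with this value of $a$. The proof of Lemma 2 bounds $\int\psi y\,dD$ with $\delta=0$ and $\eta=r_n$ in two cases. For $\psi=\pm1$, no knot is inserted. For a ramp from 0 to 1 on $[i/n,(i+1)/n]$, one knot is inserted. Since $\Gamma'\le C$ and $\Gamma(1)=0$, we obtain $|\Gamma(0)|\le Cr_n$ and $\Gamma\ge-Cr_n$.

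On each cell $x/x_0$ decreases, so $\Gamma'=y(x_0-x)$ can change sign only from negative to positive. Thus $\Gamma$ is largest at an end of the cell, and (8) gives $\|\Gamma\|_\infty\le Cr_n$. Integrating $D(t)=-\int_0^td\Gamma/y$ by parts finishes the proof. ∎

## 5. The Decay Parameter

We return to the gamma prior on $a$. We first show that the posterior uses few knots where $a+u_0'$ is small.

**Lemma 7.** *Let $J\subset(0,1)$ be a fixed compact interval of positive length, with middle third $J'$. Let $K'$ be the number of knots in $J'$, and put $\bar\kappa=\max\{n^{-1/4},\operatorname{ess\,sup}_J(a+u_0')\}$. With posterior error $n^{-10}$,*
$$K'+1\le C\bar\kappa^{2/3}/\epsilon_n.$$

**Proof.** Let $\Sigma$ be the total size of the knots in $J'$. Take a smooth $\chi\ge0$ that is supported in $J$ and equals one on $J'$. Since $dL=dx+ax\,dt$,
$$\int\chi\,dL=\int(\chi''-a\chi')D\,dt+\int\chi x_0(a+u_0')\,dt\le C\bar\kappa,$$
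by Lemma 3(ii). As $x\asymp1$ on $J$, we get $\Sigma\le C\bar\kappa$.

Fix $\sigma\le\epsilon_n$ and $(a,x)\in\mathcal G$. Group the knots in $J'$ from left to right, starting a new block whenever the next knot would bring the total size above $\sigma$. There are at most $2\Sigma/\sigma+1$ blocks, and each is a singleton or has total size at most $\sigma$.

In each block, transfer all the size to the leftmost knot that maximises $\int_{[s_j,1]}(dN-xY\,dt)$, and delete the other knots. Let $d$ be the total number deleted. The new path is $xe^v$, where $v$ is supported in $J'$, $|v|\le\sigma$, and $\int v\,(dN-xY\,dt)\ge0$. Hence $\ell(xe^v)\ge\ell(x)-Cn\sigma^2$. Since $K\sigma\le C$, formula (2) gives
$$W(a,x)\le C^{d+1}e^{Cn\sigma^2}W(a,xe^v).$$

The old path is determined by the new path, the deleted knots, and the side (left or right) of the nearest surviving knot to which each was transferred. The deleted knots lie in $J'\times(0,\sigma]$. For fixed sides, the change of variables has unit Jacobian. The part of $\mathcal G$ on which exactly $d$ knots are deleted therefore has posterior probability at most
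$$C^{d+1}e^{Cn\sigma^2}(2\sigma)^d\le Ce^{Cn\sigma^2}n^{-d/4}.$$

Thus, with posterior error $n^{-10}$, and simultaneously for all $\sigma=2^{-i}\epsilon_n\ge1/n$ with $i\ge0$,
$$K'\le2\Sigma/\sigma+Cn\sigma^2/\log n+C.$$
Choose $\sigma\asymp\bar\kappa^{1/3}\epsilon_n$. ∎

Let $m_j$ be the centroid of $I_j$ under the measure $x_0Y\,dt$, and define
$$F=\sum_{j=0}^K\int_{I_j}(t-m_j)\,(dN-xY\,dt).\tag{9}$$
This is the rate at which the log-likelihood falls when $a$ is raised and each linear piece of $u$ turns about its centroid. Integration by parts under the posterior limits the average of $F$. This device is the starting point of Stein's method, which Rosa (2026) has applied to semiparametric posteriors.

**Lemma 8.** *Fix $a_0>0$. For every Lipschitz $\phi:[0,\infty)\to[0,1]$ that vanishes on $[0,a_0/2]$,*
$$E_n\{\phi(a)F\}\le E_n\phi'(a)+CE_n[\phi(a)\{1+K+aZ(1)\}],$$
*where $C$ does not depend on $\phi$.*

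**Proof.** Fix the knot positions. Let $\partial$ denote differentiation in the constant direction
$$\partial a=1,\qquad\partial u(0)=m_0,\qquad\partial\Delta_j=m_j-m_{j-1}\in(0,1].$$
Then $\partial u(t)=-(t-m_j)$ on $I_j$, so $\partial\ell=-F$. We have $|\partial u|\le1$ and $x(1)|\partial u(1)|\le x(1)h_K\le Z(1)$. By (2),
$$|\partial\log W+F|\le C\{1+K+aZ(1)\},\qquad a\ge a_0/2.$$

Both $\phi W$ and $\partial(\phi W)$ are integrable, since $|F|\le n(1+V)$. Integrating along half-lines in this direction gives
$$\int\partial(\phi W)=-\sum_{j=1}^K(m_j-m_{j-1})\int_{\{\Delta_j=0\}}\phi W.$$
By (3), a knot of size zero at $s$ multiplies $W$ by $apq\,x(s)$. Integrate over the positions, sum over $K$ and normalise. By Mecke's formula, the right side is then at least $-pq\,E_n\{\phi(a)aZ(1)\}$. Expanding the left side proves the lemma. ∎

To control the noise in (9), fix $t_0\in[0,1)$ and $\gamma\in[0,1]$, and put
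$$Q=\sum_jh_j^2\int_{I_j}|t-t_0|^\gamma\,dt.$$

**Lemma 9.** *With $P_0$-probability tending uniformly to one, for all partitions whose knots avoid the failure times and all $\vartheta\in[1/n,n]$,*
$$\Big|\sum_j\int_{I_j}(t-m_j)\,dM\Big|\le n\vartheta Q+C(\log n)^{3/5}(n/\vartheta)^{1/3}.$$

**Proof.** Let $\omega(t,h)$ be the oscillation of $M$ on $[t-h,t+h]\cap[0,1]$. The increment of the martingale $M$ over this interval is a sum of $n$ independent, centred, bounded variables of variance at most $Ch$. Doob's inequality gives $\|\omega(t,h)\|_{L^4(P_0)}\le C(nh)^{1/2}$ for $h\ge1/n$.

For $0<\kappa\le n$, put $\xi(t,\kappa)=\sup_{h>0}\{\omega(t,h)-n\kappa h^2\}$ and $b_i=2^i(n\kappa^2)^{-1/3}$. For $b_{i-1}<h\le b_i$,
$$\omega(t,h)-n\kappa h^2\le\omega(t,b_i)-n\kappa b_i^2/4\le\omega(t,b_i)^2/(n\kappa b_i^2).$$
Consequently,
$$\|\xi(t,\kappa)\|_{L^2(P_0)}\le C(nb_0)^{1/2}+C\sum_{i\ge1}(\kappa b_i)^{-1}\le C(n/\kappa)^{1/3}.$$

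By Minkowski's inequality, $\bar\xi(\vartheta)=\int_0^1\xi(t,\vartheta|t-t_0|^\gamma)\,dt$ has $L^2(P_0)$ norm at most $C(n/\vartheta)^{1/3}$. It exceeds $(\log n)^{3/5}(n/\vartheta)^{1/3}$ with probability at most $C(\log n)^{-6/5}$. A union bound covers the $O(\log n)$ dyadic values of $\vartheta$, and monotonicity covers the others.

Finally, integration by parts bounds $|\int_{I_j}(t-m_j)\,dM|$ by $h_j$ times the oscillation of $M$ on $I_j$. This is at most $\int_{I_j}\omega(t,h_j)\,dt$. The sum over $j$ is therefore at most $n\vartheta Q+\bar\xi(\vartheta)$. ∎

We can now say how far $a$ is pushed down, and what this does to the cumulative hazard.

**Proposition 10.** *Fix $A,a_0,C_0>0$, and $t_0,\gamma,J$ as above. There is a $c_0>0$ with the following property. Let $x_0\in\mathcal H(1,A)$ and $\theta,w\in(0,1]$, all possibly depending on $n$. Put $g=a_0+u_0'$ and $\delta=\theta w^\gamma/4$, and suppose that*

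(a) *$g(t)\ge\theta|t-t_0|^\gamma I(|t-t_0|\ge w)$ on $[0,1]$ and $g\le C_0\theta$ on $J$, almost everywhere;*

(b) *$n^{-1/4}\le\delta\le a_0/4$ and $\theta^{4/3}w^{3+\gamma}\le c_0\epsilon_n^2$.*

*Then $a\le a_0-\delta$ with posterior error $n^{-3}$. If also $g\le\delta/2$ on $[t_1-l,t_1+l]\subset[n^{-1/4},1-n^{-1/4}]$, then, with the same error,*
$$D(t_1)\le Cr_nt_1^{1/4}-c\,\delta l^2.\tag{10}$$

**Proof.** Suppose that the conclusions of Lemmas 1, 3, 7 and 9 hold, and that $a\ge a_0-2\delta$. We show that $F\ge cR_n$.

Put $\vartheta=\theta+(a-a_0)^+$, so that $n^{-1/4}\le\vartheta\le C$, and put $\kappa=a+u_0'=g+a-a_0$. We claim that
$$\kappa(t)\ge\tfrac12\vartheta|t-t_0|^\gamma-6\delta\,I(|t-t_0|<w)\,I(\vartheta\le2\theta).\tag{11}$$
For $|t-t_0|\ge w$, this follows from (a) and $2\delta\le\theta|t-t_0|^\gamma/2$. For $|t-t_0|<w$ and $\vartheta>2\theta$, we have $\kappa\ge a-a_0\ge\vartheta/2$. In the remaining case, the right side is at most $-2\delta\le\kappa$.

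Write $F=F_1+F_2$, where $F_2=\sum_j\int_{I_j}(t-m_j)\,dM$. For $t\in I_j$, put
$$G(t)=\int_t^{s_{j+1}}(z-m_j)\,x_0Y\,dz=\frac{\int_{s_j}^t\int_t^{s_{j+1}}(z-z')\,(x_0Y)(z)\,(x_0Y)(z')\,dz\,dz'}{\int_{I_j}x_0Y}.$$
Then $G(t)\asymp n(t-s_j)(s_{j+1}-t)$. Since $(x/x_0)'=-\kappa x/x_0$ on the cell, its contribution to $F_1$ is
$$\int_{I_j}(t-m_j)(1-x/x_0)\,x_0Y\,dt=\int_{I_j}\kappa\,(x/x_0)\,G\,dt.$$

On cells of length at least $n^{-1/2}$ we have $x/x_0\asymp1$. Also
$$\int_{I_j}|t-t_0|^\gamma G\,dt\ge cnh_j^2\int_{I_j}|t-t_0|^\gamma\,dt,$$
as is seen by restricting the left side to the quarter of $I_j$ farthest from $t_0$. The shorter cells contribute at most $n^{1/2}\|x-x_0\|_1=o(R_n)$ to $|F_1|$, and at most 1 to $nQ$.

Use (11) for $F_1$. For $F_2$, use Lemma 9 with a small multiple of $\vartheta$. With $h_*=\max_jh_j$, we obtain
$$F\ge cn\vartheta Q-Cn\theta w^{1+\gamma}h_*^2\,I(\vartheta\le2\theta)-o(R_n)\vartheta^{-1/3}.$$
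Since $Q\ge ch_*^{3+\gamma}$, Young's inequality bounds the middle term by half of the first, plus $Cn\theta w^{3+\gamma}I(\vartheta\le2\theta)$. By (b), therefore,
$$F\ge cn\vartheta Q-\{Cc_0+o(1)\}\vartheta^{-1/3}R_n.\tag{12}$$

Let $h(t)$ be the length of the cell containing $t$. Then $\int_{J'}dt/h(t)\le K'+1$, and Hölder's inequality gives
$$\int_{J'}|t-t_0|^{\gamma/3}\,dt\le Q^{1/3}(K'+1)^{2/3}.$$
By (a), $\bar\kappa\le C\vartheta$. Lemma 7 thus gives $n\vartheta Q\ge c\vartheta^{-1/3}R_n$. For $c_0$ small, (12) yields $F\ge cR_n$, as required.

Now apply Lemma 8 with $\lambda=n^{1/3}$ and
$$\phi(a)=\big[\min\{1,e^{\lambda(a-a_0+\delta)}\}-e^{-\lambda\delta}\big]^+.$$
This function vanishes for $a\le a_0-2\delta$ and satisfies $\phi'\le\lambda\phi+\lambda e^{-\lambda\delta}$, where $\lambda\delta\ge n^{1/12}$.

On $\mathcal G$ we have $1+K+aZ(1)\le C/\epsilon_n$. The set on which the earlier lemmas fail has posterior probability $O(n^{-10})$. By the Cauchy–Schwarz inequality and $E_nV^2\le2n^2$, it contributes $O(n^{-3})$ to the expectations. Hence
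$$cR_n\,E_n\phi\le(\lambda+C/\epsilon_n)\,E_n\phi+Cn^{-3}.$$
Both $\lambda$ and $1/\epsilon_n$ are $o(R_n)$, so $E_n\phi\le Cn^{-3}$. As $\phi\ge1/2$ for $a\ge a_0-\delta$, the first assertion follows.

For the second, $u-u_0-\delta t/2$ is now nondecreasing on $[t_1-l,t_1+l]$. As a function of $z=Z_0(t)$, the difference $D$ has derivative $e^{u-u_0}-1$. By Lemma 1(iii), $D-c\delta z^2$ is convex in $z$ on this interval. Thus
$$D(t_1)\le\max\{D(t_1-l),D(t_1+l)\}-c\,\delta l^2,$$
and Lemma 3(i) gives (10). ∎

## 6. Lower Bounds and Examples

Both rates in Theorem 5 are attained, including their logarithmic factors.

**Theorem 11.** *In the setting of Section 2, fix $\beta\ge1$ and $A>0$.*

(i) *For every $t_0\in(0,1)$ there is a sequence of decreasing $C^\infty$ hazards in $\mathcal H(\beta,A)$ along which, with posterior error $n^{-3}$,*
$$S(t_0)\ge S_0(t_0)+cB_n(\beta\wedge3).$$

(ii) *There are such a sequence of hazards and nonrandom times $t_n$ along which, with posterior error $n^{-3}$,*
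$$S(t_n)\ge S_0(t_n)+cB_n(\beta\wedge2).$$

**Proof.** Take $a_0=A/2$, $u_0(0)=0$ and $u_0'=g-a_0$, with $g$ chosen below. For $b\in[1,3]$ and a small constant $\rho>0$, put
$$w=r_n^{4/(4b+5)},\qquad\theta=\rho w^{b-1},\qquad\gamma=0,\qquad\delta=\theta/4.$$
Then $\theta^{4/3}w^3=\rho^{4/3}\epsilon_n^2$ and $\delta\ge cn^{-4/17}$. So condition (b) of Proposition 10 holds for small $\rho$ and large $n$.

Also $\delta w^2\asymp B_n(b)$, which is of larger order than $r_n$, and $S-S_0\ge-S_0D$. By (10), it suffices to find $g$ satisfying (a) with $C_0=1$, such that $g\le\theta/8$ on an interval of length comparable to $w$ centred at the required time.

Suppose first that $\beta\le3$, and take $b=\beta$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put
$$g(t)=\theta\{1-\zeta((t-t_0)/w)\}.$$
For small $\rho$, the hazard is decreasing and lies in $\mathcal H(\beta,A)$. Condition (a) holds, and we take $t_1=t_0$ and $l=w/2$. This proves (i) for $\beta\le3$ and (ii) for $\beta\le2$.

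For the remaining cases, fix a smooth $\chi$ with $0\le\chi\le1$, equal to one near $t_0$ and zero on some interval $J$. Put
$$g(t)=\rho\big[(t-t_0)^{b-1}\chi(t)+w^{b-1}\{1-\chi(t)\}\big],$$
with $b=3$ for (i), and with $b=2$ and $t_0=0$ for (ii). Each derivative of $g$ is $O(\rho)$ uniformly in $n$. So, whatever the value of $\beta$, the hazard is decreasing and lies in $\mathcal H(\beta,A)$ for small $\rho$.

We have $g\ge0$ everywhere, $g\ge\theta$ when $|t-t_0|\ge w$, and $g=\theta$ on $J$. Moreover, $g\le\theta/8$ when $|t-t_0|\le w/8$. Take $t_1=t_0$ and $l=w/8$ for (i). Take $t_n=t_1=w/16$ and $l=w/32$ for (ii). ∎

The next result concerns hazards that do not depend on $n$.

**Theorem 12.** *In the setting of Section 2, let $u_0\in C^1[0,1]$ be fixed. Suppose that $a_0+u_0'(t)\asymp|t-t_0|^\gamma$ on $[0,1]$ for some $a_0>0$. The following hold with posterior error $n^{-3}$.*

(i) *If $t_0\in(0,1)$ and $0<\gamma<1$, then*
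$$S(t_0)\ge S_0(t_0)+c(\log n/n)^{(4+2\gamma)/(9+3\gamma)}.$$

(ii) *If $t_0=0$ and $\gamma=1$, there are nonrandom times $t_n\asymp(\log n/n)^{1/6}$ such that*
$$S(t_n)\ge S_0(t_n)+c(\log n/n)^{1/2}.$$

**Proof.** Apply Proposition 10 with a small constant $\theta$ and with $w$ a small multiple of $\epsilon_n^{2/(3+\gamma)}$. Then $\delta\asymp w^\gamma$, so $\delta\to0$ and $\delta\ge cn^{-1/6}$. Conditions (a) and (b) hold. Also $g\le\delta/2$ when $|t-t_0|\le3l$, where $l$ is a small multiple of $w$, and
$$\delta l^2\asymp w^{2+\gamma}\asymp(\log n/n)^{(4+2\gamma)/(9+3\gamma)}.$$
In (i), take $t_1=t_0$. The exponent is below $1/2$, so the negative term in (10) dominates. In (ii), take $t_n=t_1=2l$. Then $\delta l^2\asymp r_n$ and $t_1\to0$, so it dominates again. ∎

**Remark.** Since $0\le S\le1$ and $n^{-1/2}=o(r_n)$, the bounds of Theorems 5, 11 and 12 also hold for the posterior mean of $S$, with $P_0$-probability tending to one. In Theorems 11 and 12, every fixed posterior quantile of $S$ at the stated time exceeds the true value with probability tending to one. A band formed from pointwise posterior quantiles, at any fixed level, therefore covers $S_0$ with probability tending to zero.

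**Example 1.** Theorem 12(ii) applies, with $a_0=-u_0'(0)$, whenever $u_0\in C^2[0,1]$, $u_0'(0)<0$ and $u_0''>0$. These conditions define an open subset of $C^2[0,1]$. It contains the Lomax hazard $p/(q+t)$, which is the marginal hazard of the exponential–gamma model used to centre the prior. It also contains Siler's bathtub hazards
$$x_0(t)=b_1e^{-\lambda_1t}+b_2+b_3e^{\lambda_3t},\qquad b_1\lambda_1>b_3\lambda_3,$$
with all parameters positive.

For each hazard in this set, $\sqrt n$ times the supremum distance between $S$ and the Kaplan–Meier estimator diverges in posterior probability. No Bernstein–von Mises theorem can hold in that norm.

**Example 2.** For $0<\gamma<1$, let $u_0(0)=0$ and $u_0'(t)=-1+|t-1/2|^\gamma$. The hazard is decreasing and continuously differentiable, and Theorem 12(i) applies at $t_0=1/2$. The exponent tends to $4/9$ as $\gamma\downarrow0$. Together with Theorem 5, this shows that $4/9$ is the largest exponent of $\log n/n$ that is valid for every fixed positive $C^1$ hazard.

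## 7. Discussion

For the prior and sampling scheme of Section 2, Theorems 5 and 11 show exactly how far weak consistency can be strengthened, uniformly over Hölder balls. The improvement stops short of $n^{-1/2}$ by a power of $n$. Smoothness beyond two derivatives does not help for the whole curve, and smoothness beyond three does not help at a fixed time.

Proposition 6 attributes the polynomial loss to the prior on $a$. Fixing $a$ safely above the steepest proportional decline of the hazard removes that loss, but requires a bound on the decline in advance.

We have treated the constant hazard specification on a bounded interval, and we make no claim for other Lévy measures. The bounds for individual hazards in Theorem 12 are lower bounds, and we have not proved that they are sharp. The powers of $n$ that are lost are small, at most $1/18$, so the size of the effect in moderate samples remains to be assessed.
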